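# Entropy Decay Under Unital Quantum Markov Semigroups from Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** LaRacuente showed that every finite-dimensional, unital quantum Markov semigroup contracts the relative entropy to its decoherence-free subspace over time intervals of any fixed length, uniformly in finite-dimensional auxiliary systems. The existing proof of the explicit rate rests on estimates for the Bogoliubov–Kubo–Mori metric. We replace these estimates by two applications of convexity and one of data processing, and give a self-contained proof of the theorem. The argument needs only the upper half of the original completely positive order condition. It improves the contraction factor from $1-1/(2k)$ to $1-3/(5k)$, where $k$ is the return time in that condition. We also give a short proof, with better constants, of the accompanying bound on self-restricting noise. That bound concerns finite-dimensional dissipators that obey a complete modified logarithmic Sobolev inequality, and it does not require unitality.

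## 1 Introduction

A quantum system in contact with its environment loses information, and relative entropy measures how much remains to be lost. For a quantum Markov semigroup (QMS) $\Phi^t=e^{-t\mathcal L}$, the most useful estimates of this loss are those that survive entanglement with an auxiliary system. The complete modified logarithmic Sobolev inequality (CMLSI) [4] is such an estimate. It holds for all finite-dimensional QMSs with GNS detailed balance [2, 3].

Adding a Hamiltonian usually breaks detailed balance, and LaRacuente [1] showed that it can break CMLSI too. The main decay theorem of [1] says that for unital semigroups, exponential decay returns on every fixed timescale. We give a simpler proof of this theorem, with a better constant.

**Theorem 1.1** (Introduction Version of Theorem 3.5). *A finite-dimensional, unital QMS $(\Phi^t)$ has a unique decoherence-free subspace projection $\mathcal E$. For each $\tau>0$, there is a least $k_\tau\in\mathbb N$ such that*
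$$
\tfrac9{10}\,\mathcal E\le_{cp}(\Phi^{\tau*}\Phi^\tau)^k\le_{cp}\tfrac{11}{10}\,\mathcal E\qquad\text{for all }k\ge k_\tau. \tag{1}
$$
*For every $t\ge0$, finite-dimensional auxiliary system $B$, and joint density $\rho$,*
$$
D\big((\Phi^t\otimes\mathrm{Id}^B)(\rho)\,\big\|\,(\mathcal E\Phi^t\otimes\mathrm{Id}^B)(\rho)\big)
\le\Big(1-\frac{3}{5k_\tau}\Big)^{\lfloor t/\tau\rfloor}D\big(\rho\,\big\|\,(\mathcal E\otimes\mathrm{Id}^B)(\rho)\big).
$$

Theorem 3.19 of [1] is this statement with $1-1/(2k_\tau)$. Its proof identifies $\mathcal E$ through six lemmas and then invokes a contraction theorem of Gao, Junge, LaRacuente, and Li [2, Theorem 2.6]. That theorem has two ingredients. One is a short entropy difference lemma, which we keep and prove again. The other carries the analytic difficulty: it compares $D(\rho\|\Psi(\rho))$ with $D(\rho\|\mathcal E(\rho))$ when $\Psi$ is close to $\mathcal E$ in cp-order [2, Lemma 2.4]. Its proof writes relative entropy as an integral of the Bogoliubov–Kubo–Mori (BKM) metric, then compares that metric at different base points using estimates of Gao and Rouzé [3]. Related comparisons appear in [3, 5].

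Our main contribution is to derive this comparison from the inequality
$$
D\Big(\rho\,\Big\|\,\frac{\sigma+\omega}{2}\Big)\le 2D(\rho\|\sigma)+D(\omega\|\sigma),
$$
which follows in a few lines from joint convexity. We apply it with $\sigma=\mathcal E(\rho)$ and with $\omega$ on the opposite side of $\sigma$ from $\Psi(\rho)$. No metric or integral representation is needed, and the lower bound in (1) is never used.

More recent work reaches entropy contraction without detailed balance by other routes. Gao and Guo [6] use resolvent representations and modular operators. Gao and Wang [7] build on that work with conditional $L_p$ norms and complex interpolation. These results cover non-unital channels, but their proofs are considerably longer, and their rates involve a GNS gap in place of $k_\tau$.

The other main theorem of [1] says that strong dissipation slows the spread of noise by the Hamiltonian. We prove it as well.

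**Theorem 1.2** (Introduction Version of Theorem 3.8). *Let $\mathcal L=i[H,\cdot]+\mathcal S$ generate a finite-dimensional QMS $(\Phi^t)$. Assume that $\mathcal S$ has $\lambda_0$-CMLSI toward its fixed point conditional expectation $\mathcal E_0\ne\mathrm{Id}$. Let $\mathcal E$ be a conditional expectation with $\mathcal E\mathcal E_0=\mathcal E_0\mathcal E=\mathcal E$. Then there is an explicit $\gamma$, depending only on the index of $\mathcal E_0$, such that for all densities $\rho$ and $t\ge0$,*
$$
D(\Phi^t\mathcal E_0(\rho)\|\Phi^t\mathcal E(\rho))\ge\frac12\|\mathcal E_0(\rho)-\mathcal E(\rho)\|_1^2\Big(1-\frac{\gamma\|H\|_\infty^2t}{\lambda_0}\Big)_+^2 .
$$

Remark 3.9 recovers the constants of [1, Theorem 3.15]. Two applications of Duhamel's formula replace the combinatorial Zeno estimates in the appendix of [1].

## 2 Background and Notations

All Hilbert spaces are finite-dimensional, and logarithms are natural. A channel is a completely positive, trace-preserving map. It is unital if it fixes the identity matrix. We write $\Phi^*$ for the adjoint under $\langle x,y\rangle=\operatorname{tr}(x^\dagger y)$, and $\|\cdot\|_p$ for the Schatten norms.

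### 2.1 Comparing States and Channels

The relative entropy is $D(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$, and the von Neumann entropy is $S_{vn}(\rho)=-\operatorname{tr}\rho\ln\rho$. We write $\Psi\le_{cp}\Phi$ if $\Phi-\Psi$ is completely positive. We use these standard facts [9, 10].

- Relative entropy is nonnegative and jointly convex. It obeys data processing, $D(\Phi(\rho)\|\Phi(\sigma))\le D(\rho\|\sigma)$ for every channel $\Phi$, and Pinsker's inequality, $D(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$.
- The logarithm is operator monotone. It obeys the operator Jensen inequality $\Lambda(\ln x)\le\ln\Lambda(x)$ for unital, completely positive $\Lambda$ and $x>0$.
- A map is completely positive exactly when its Choi matrix is positive semidefinite. The range of that matrix is then spanned by the vectorized Kraus operators, in any Kraus representation.

As in [1], conditional expectations act on densities, so they are idempotent channels with a faithful fixed state. The indices $C(\mathcal E)\le C_{cb}(\mathcal E)<\infty$ are the least constants for which $\rho\le C(\mathcal E)\mathcal E(\rho)$ for all densities and $\mathrm{Id}\le_{cp}C_{cb}(\mathcal E)\mathcal E$.

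### 2.2 Semigroups and Decay

The generator of a QMS $\Phi^t=e^{-t\mathcal L}$ has the form [11]
$$
\mathcal L=i[H,\cdot]+\mathcal S,\qquad
\mathcal S(x)=\sum_j\Big(\tfrac12L_j^\dagger L_jx+\tfrac12xL_j^\dagger L_j-L_jxL_j^\dagger\Big).
$$
The QMS is unital exactly when $\sum_jL_j^\dagger L_j=\sum_jL_jL_j^\dagger$. We put $R^t(x)=e^{-iHt}xe^{iHt}$.

A *decoherence-free subspace projection* is an idempotent channel $\mathcal E$ with two properties: $\Phi^t\mathcal E=\mathcal E\Phi^t=\tilde R^t\mathcal E=\mathcal E\tilde R^t$ for some unitary conjugations $\tilde R^t$, and $\Phi^t(\mathrm{Id}-\mathcal E)\to0$ as $t\to\infty$.

We say that $\mathcal S$ has *$\lambda_0$-CMLSI toward its fixed point conditional expectation $\mathcal E_0$*, where $\lambda_0>0$, if $e^{-t\mathcal S}\mathcal E_0=\mathcal E_0e^{-t\mathcal S}=\mathcal E_0$ and
$$
D(e^{-t\mathcal S}(\rho)\|\mathcal E_0(\rho))\le e^{-\lambda_0t}D(\rho\|\mathcal E_0(\rho))
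$$
for all $\rho$ and $t\ge0$, also after adjoining any auxiliary system.

## 3 Main Results and Proofs

We first identify the decoherence-free subspace of a unital QMS. Let
$$
\mathcal N=\{x: R^t(x)\text{ commutes with every }L_j\text{ and }L_j^\dagger\text{ for all }t\in\mathbb R\}.
$$
This is a unital $*$-algebra. Its description by commutators is known [12], as is its relation to the fixed points of $\Phi^*\Phi$ [13]. The use of analyticity below follows [1, Lemma 3.1].

**Lemma 3.1.** *Let $(\Phi^t)$ be a unital QMS, and let $\mathcal E$ be the orthogonal projection onto $\mathcal N$. Fix $\tau>0$ and put $T=\Phi^{\tau*}\Phi^\tau$. Then:*

*(a) $\Phi^t\mathcal E=\mathcal E\Phi^t=R^t\mathcal E=\mathcal ER^t$ for all $t\ge0$.*

*(b) The fixed space of $T$ is $\mathcal N$, and $T^k\to\mathcal E$. In particular, $\mathcal E$ is a unital channel.*

*(c) For every $\epsilon>0$ and all large $k$, $(1-\epsilon)\mathcal E\le_{cp}T^k\le_{cp}(1+\epsilon)\mathcal E$.*

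*Proof.* (a) Each $R^t$ is unitary for the trace inner product and maps $\mathcal N$ onto itself, so it commutes with $\mathcal E$. By unitality, $\mathcal S$ and $\mathcal S^*$ both annihilate every matrix that commutes with all $L_j$ and $L_j^\dagger$. Hence $\Phi^t\mathcal E=R^t\mathcal E$ and $\Phi^{t*}\mathcal E=R^{-t}\mathcal E$. The adjoint of the second identity is $\mathcal E\Phi^t=\mathcal ER^t$.

(b) Expanding the squares and using unitality gives $\sum_j\|[L_j,x]\|_2^2=2\operatorname{Re}\langle x,\mathcal L(x)\rangle$. Therefore
$$
\frac{d}{dt}\|\Phi^t(x)\|_2^2=-\sum_j\|[L_j,\Phi^t(x)]\|_2^2. \tag{2}
$$
So $T$ is a positive semidefinite contraction for the trace inner product, and its powers converge to the orthogonal projection onto its fixed space. By (a), that space contains $\mathcal N$.

Conversely, suppose $T(x)=x$. Since $T$ preserves adjoints, we may take $x$ Hermitian. Now $\|\Phi^\tau(x)\|_2=\|x\|_2$, so (2) shows that for $t\in[0,\tau]$ the Hermitian matrix $\Phi^t(x)$ commutes with every $L_j$, hence with every $L_j^\dagger$. Thus $\mathcal S$ annihilates it, and $\Phi^t(x)=R^t(x)$ on $[0,\tau]$. The analytic functions $t\mapsto[L_j,R^t(x)]$ vanish on this interval, hence on $\mathbb R$. So $x\in\mathcal N$.

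(c) Let $(K_i)$ and $(F_a)$ be Kraus operators of $T^k$ and $\mathcal E$. Since $\mathcal E=T^k\mathcal E^*\mathcal E$, the products $K_iF_a^\dagger F_b$ are also Kraus operators of $\mathcal E$. Their span contains $K_i=\sum_aK_iF_a^\dagger F_a$. The Choi matrix of $T^k$ is therefore supported on the range of the Choi matrix of $\mathcal E$. The latter is positive definite on that range, and the former converges to it by (b). This gives both bounds. ∎

### 3.1 Entropy Decay at Finite Timescales

The next two lemmas replace the BKM estimates. The first step in the proof of Lemma 3.2 is a form of Donald's identity [14]. That identity is also used, with the Jensen–Shannon metric, in [8, Section 4]. Other triangle-like inequalities for relative entropy appear in [5, 15].

**Lemma 3.2.** *Let $\rho,\omega,\sigma$ be densities with $\rho$ and $\omega$ supported in the support of $\sigma$, and put $m=(\sigma+\omega)/2$. Then*
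$$
D(\rho\|m)\le2D(\rho\|\sigma)+D(\omega\|\sigma).
$$

*Proof.* Let $\mu=(\rho+\omega)/2$. The function $\alpha\mapsto D(\alpha\|m)-D(\alpha\|\sigma)=\operatorname{tr}\alpha(\ln\sigma-\ln m)$ is affine, so
$$
D(\rho\|m)-D(\rho\|\sigma)+D(\omega\|m)-D(\omega\|\sigma)=2D(\mu\|m)-2D(\mu\|\sigma).
$$
By joint convexity, $2D(\mu\|m)\le D(\rho\|\sigma)+D(\omega\|\omega)=D(\rho\|\sigma)$. Discarding the nonnegative terms $D(\omega\|m)$ and $D(\mu\|\sigma)$ gives the result. ∎

**Lemma 3.3.** *Let $\Psi$ and $\mathcal E$ be channels with $\Psi\mathcal E=\mathcal E^2=\mathcal E$ and $\Psi\le_{cp}(1+\epsilon)\mathcal E$, where $\epsilon>0$. Whenever $D(\rho\|\mathcal E(\rho))$ is finite,*
$$
D(\rho\|\Psi(\rho))\ge(1-4\epsilon)\,D(\rho\|\mathcal E(\rho)).
$$

*Proof.* Put $\sigma=\mathcal E(\rho)$. The map $\Theta=((1+\epsilon)\mathcal E-\Psi)/\epsilon$ is a channel that fixes $\sigma$. Let $\omega=\Theta(\rho)$ and $m=(\sigma+\omega)/2$. Data processing gives $D(\omega\|\sigma)\le D(\rho\|\sigma)$, so $D(\rho\|m)\le3D(\rho\|\sigma)$ by Lemma 3.2. By the definition of $\Theta$,
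$$
(1+2\epsilon)\,\sigma=\Psi(\rho)+2\epsilon\,m .
$$
Convexity in the second argument now yields
$$
(1+2\epsilon)D(\rho\|\sigma)\le D(\rho\|\Psi(\rho))+2\epsilon D(\rho\|m)\le D(\rho\|\Psi(\rho))+6\epsilon D(\rho\|\sigma).\qquad∎
$$

The following lemma and its proof are due to Gao, Junge, LaRacuente, and Li [2, Lemma 2.1], as is the plan of combining it with a comparison such as Lemma 3.3.

**Lemma 3.4.** *For a unital channel $\Phi$, a faithful density $\rho$, and $k\in\mathbb N$,*
$$
D\big(\rho\|(\Phi^*\Phi)^k(\rho)\big)\le k\big(S_{vn}(\Phi(\rho))-S_{vn}(\rho)\big).
$$

*Proof.* Let $\Delta=S_{vn}(\Phi(\rho))-S_{vn}(\rho)$. Unital channels preserve faithfulness. For faithful $\omega$, the operator Jensen inequality for $\Phi^*$ and then data processing give
$$
D(\rho\|\Phi^*\Phi(\omega))\le-S_{vn}(\rho)-\operatorname{tr}\big(\Phi(\rho)\ln\Phi(\omega)\big)=\Delta+D(\Phi(\rho)\|\Phi(\omega))\le\Delta+D(\rho\|\omega).
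$$
Apply this $k$ times, starting from $\omega=\rho$. ∎

**Theorem 3.5** (Technical Version of Theorem 1.1). *Let $(\Phi^t)$ be a finite-dimensional, unital QMS. The map $\mathcal E$ of Lemma 3.1 is its unique decoherence-free subspace projection, with rotations $R^t$. Suppose that $\tau>0$, $k\in\mathbb N$, and $\epsilon\in(0,1/4)$ satisfy*
$$
(\Phi^{\tau*}\Phi^\tau)^k\le_{cp}(1+\epsilon)\mathcal E .
$$
*Then for every $t\ge0$, finite-dimensional $B$, and joint density $\rho$,*
$$
D\big((\Phi^t\otimes\mathrm{Id}^B)(\rho)\,\big\|\,(\mathcal E\Phi^t\otimes\mathrm{Id}^B)(\rho)\big)
\le\Big(1-\frac{1-4\epsilon}{k}\Big)^{\lfloor t/\tau\rfloor}D\big(\rho\,\big\|\,(\mathcal E\otimes\mathrm{Id}^B)(\rho)\big). \tag{3}
$$
*For every $\tau>0$, the least $k_\tau$ satisfying (1) exists, and (3) holds with $k=k_\tau$ and $\epsilon=1/10$.*

*Proof.* The existence of $k_\tau$ is Lemma 3.1(c).

To prove (3), extend every map by $\mathrm{Id}^B$ and suppress this from the notation. The extension preserves unitality, adjoints, cp-order, and Lemma 3.1(a). The map $\mathcal E$ becomes the orthogonal projection onto the algebra $\mathcal N\otimes\mathbb B(\mathcal H_B)$. Every function $g$ of $\mathcal E(\rho)$ lies in this algebra, so $\operatorname{tr}\rho\,g(\mathcal E(\rho))=\operatorname{tr}\mathcal E(\rho)g(\mathcal E(\rho))$. Taking the kernel projection and the logarithm shows that
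$$
f(\rho):=D(\rho\|\mathcal E(\rho))=S_{vn}(\mathcal E(\rho))-S_{vn}(\rho).
$$
In particular $f$ is continuous, so we may assume that $\rho$ is faithful.

Since $\mathcal E\Phi^\tau=R^\tau\mathcal E$ and rotations preserve entropy,
$$
f(\rho)-f(\Phi^\tau(\rho))=S_{vn}(\Phi^\tau(\rho))-S_{vn}(\rho).
$$
Lemmas 3.3 and 3.4 therefore give
$$
(1-4\epsilon)f(\rho)\le D\big(\rho\|(\Phi^{\tau*}\Phi^\tau)^k(\rho)\big)\le k\big(f(\rho)-f(\Phi^\tau(\rho))\big).
$$
Thus each step of length $\tau$ multiplies $f$ by at most $1-(1-4\epsilon)/k$. During the remaining time $t-\tau\lfloor t/\tau\rfloor$, data processing and Lemma 3.1(a) show that $f$ does not increase. This proves (3).

By (3) and Pinsker's inequality, $\Phi^t(\mathrm{Id}-\mathcal E)\to0$, so $\mathcal E$ is a decoherence-free subspace projection. Let $\mathcal E'$ be another. Then $\Phi^\tau$ preserves $\|\cdot\|_2$ on the range of $\mathcal E'$, so $\mathcal E\mathcal E'=\mathcal E'$ by Lemma 3.1(b). Also $R^t\mathcal E(\mathrm{Id}-\mathcal E')=\mathcal E\Phi^t(\mathrm{Id}-\mathcal E')\to0$, so $\mathcal E=\mathcal E\mathcal E'$. Hence $\mathcal E'=\mathcal E$. ∎

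### 3.2 Self-Restricting Noise

This subsection is independent of the preceding results and does not assume unitality. Here $\|\cdot\|$ denotes the norm on maps induced by the trace norm on Hermitian matrices. Strong damping limits and their treatment by perturbation formulas are well established [16–18]. We need only the following estimate.

**Lemma 3.6.** *Let $\mathcal L=i[H,\cdot]+\mathcal S$ generate $(\Phi^t)$. Let $P$ be an idempotent channel with $P\mathcal S=\mathcal SP=0$, and assume $M:=\int_0^\infty\|e^{-s\mathcal S}-P\|\,ds<\infty$. For every Hermitian $x=P(x)$ and $t\ge0$,*
$$
\|\Phi^t(x)\|_1\ge\big(1-4\|H\|_\infty^2Mt\big)\|x\|_1 .
$$

*Proof.* Put $A=i[H,\cdot]$ and $Q=\mathrm{Id}-P$, so that $\|A\|\le2\|H\|_\infty$. Duhamel's formula reads $\Phi^u=e^{-u\mathcal S}-\int_0^u\Phi^{u-s}Ae^{-s\mathcal S}\,ds$. Multiply it by $P$ on the left and $Q$ on the right. The first term vanishes, and $e^{-s\mathcal S}Q=e^{-s\mathcal S}-P$, so
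$$
\|P\Phi^uQ\|\le\|A\|M\qquad\text{for all }u\ge0. \tag{4}
$$

Let $x_s=e^{-sPAP}(x)$. For every real $s$, the map $e^{-sPAP}P=\lim_n(PR^{s/n}P)^n$ is a channel. Using both signs of $s$ gives $\|x_s\|_1=\|x\|_1$. Since $x_s=P(x_s)$, we have
$$
\frac d{ds}P\Phi^{t-s}(x_s)=P\Phi^{t-s}(\mathcal L-PAP)(x_s)=P\Phi^{t-s}QA(x_s).
$$
Integrating and using (4) gives $\|x_t-P\Phi^t(x)\|_1\le\|A\|^2Mt\|x\|_1$. The lemma follows because $\|\Phi^t(x)\|_1\ge\|P\Phi^t(x)\|_1$. ∎

The projection to the left of $\Phi^t$ matters. Without it, $\Phi^t(x)-x_t=-tQA(x)+O(t^2)$, and the linear term does not shrink as the damping grows. The unprojected estimate in [1, Corollary 3.11] therefore needs an additive term at short times.

We also use a reverse Pinsker inequality of a standard kind.

**Lemma 3.7.** *If densities satisfy $\alpha\le C\sigma$, then $D(\alpha\|\sigma)\le\frac12(1+\ln C)\|\alpha-\sigma\|_1$.*

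*Proof.* Restrict to the support of $\sigma$, and let $\alpha_r=\sigma+r(\alpha-\sigma)$ for $0\le r<1$. Since $(1-r)\sigma\le\alpha_r\le C\sigma$, the spectrum of $\ln\alpha_r-\ln\sigma$ lies in $[\ln(1-r),\ln C]$. As $\alpha-\sigma$ is traceless,
$$
\frac d{dr}D(\alpha_r\|\sigma)=\operatorname{tr}(\alpha-\sigma)(\ln\alpha_r-\ln\sigma)\le\tfrac12\|\alpha-\sigma\|_1\big(\ln C-\ln(1-r)\big).
$$
Integrate over $r$. ∎

**Theorem 3.8** (Technical Version of Theorem 1.2). *Let $\mathcal L=i[H,\cdot]+\mathcal S$ generate a finite-dimensional QMS $(\Phi^t)$, where $\mathcal S$ has $\lambda_0$-CMLSI toward its fixed point conditional expectation $\mathcal E_0\ne\mathrm{Id}$. Let $\mathcal E$ be a conditional expectation with $\mathcal E\mathcal E_0=\mathcal E_0\mathcal E=\mathcal E$. For a density $\rho$, set*
$$
D_0=D(\mathcal E_0(\rho)\|\mathcal E(\rho)),\quad d_0=\tfrac12\|\mathcal E_0(\rho)-\mathcal E(\rho)\|_1,\quad b=\sqrt{2\ln C_{cb}(\mathcal E_0)},\quad\gamma=16(1+\ln b).
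$$
*Then $d_0\ge D_0/(1+\ln C(\mathcal E))$, and for all $t\ge0$,*
$$
D(\Phi^t\mathcal E_0(\rho)\|\Phi^t\mathcal E(\rho))\ge2d_0^2\Big(1-\frac{\gamma\|H\|_\infty^2t}{\lambda_0}\Big)_+^2. \tag{5}
$$
*In particular, suppose $H\ne0$, $0<c_0\le d_0$, $\delta\ge\gamma$, and $a\in(0,1)$. At $t=a\lambda_0c_0/(\delta\|H\|_\infty^2)$, the left side of (5) is at least $e^{-\lambda t}D_0$, where*
$$
\lambda=\frac{\delta\|H\|_\infty^2}{\lambda_0c_0a}\ln\frac{D_0}{2(1-a)^2c_0^2}.
$$

*Proof.* The bound on $d_0$ is Lemma 3.7 applied to $\mathcal E_0(\rho)\le C(\mathcal E)\mathcal E(\rho)$.

Let $C=C_{cb}(\mathcal E_0)$. The completely positive map $C\mathcal E_0-\mathrm{Id}$ multiplies traces by $C-1$, so its norm is at most $C-1$. It acts as $-\mathrm{Id}$ on the nonzero kernel of $\mathcal E_0$. Hence $C\ge2$ and $b\ge\sqrt{2\ln2}>1$.

Every density $\omega$ satisfies $D(\omega\|\mathcal E_0(\omega))\le\ln C$. So CMLSI and Pinsker's inequality give $\|e^{-s\mathcal S}-\mathcal E_0\|\le\min\{2,be^{-\lambda_0s/2}\}$. With $P=\mathcal E_0$ in Lemma 3.6,
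$$
M\le2\int_0^\infty\min\{1,be^{-\lambda_0s/2}\}\,ds=\frac{4(1+\ln b)}{\lambda_0}.
$$
Apply that lemma to $x=\mathcal E_0(\rho)-\mathcal E(\rho)$ and use Pinsker's inequality to obtain (5). At the stated time, $\gamma\|H\|_\infty^2t/\lambda_0\le a$. The right side of (5) is then at least $2(1-a)^2c_0^2=e^{-\lambda t}D_0$. ∎

**Remark 3.9.** Theorem 3.8 contains [1, Theorem 3.15]. There $\mathcal E\ne\mathcal E_0$ is the decoherence-free subspace projection. This forces $\mathcal E_0\ne\mathrm{Id}$, since otherwise $\mathcal S=0$ and $\mathcal E=\mathrm{Id}$. It remains to check that the constants used there are admissible.

First, [1] takes $\delta=224e^2\ln(2cb)$. Here $c$ is the least constant such that $\Psi\ge_{cp}(1-c\epsilon)\mathcal E$ for every channel $\Psi$ within diamond distance $\epsilon$ of $\mathcal E$ that satisfies $\Psi\mathcal E=\mathcal E\Psi=\mathcal E$. Choosing $\Psi=(1-p)\mathcal E+p\,\mathrm{Id}$ and $\epsilon=2p$ gives $\mathrm{Id}\ge_{cp}(1-2c)\mathcal E$. The Choi matrix of $\mathrm{Id}$ has rank one and $\mathcal E\ne\mathrm{Id}$, so $c\ge1/2$. Since $\ln b>1/7$, we get $\gamma\le128\ln b\le\delta$.

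Second, $c_0$ is obtained in [1, Proposition 3.14] by solving
$$
c_0\log_2C(\mathcal E)+2\sqrt{c_0}=D_0/\ln2 .
$$
The closed formula printed there has "$\log_2D$" where this equation has the relative entropy in bits, and we follow the equation. Our bound on $d_0$ gives $D_0/\ln2\le d_0\log_2C(\mathcal E)+2\sqrt{d_0}$, so $c_0\le d_0$. The state-independent form in [1] is the case in which $\rho$ maximizes $D_0$.

## 4 Examples and Applications

**Example 4.1** (Approximate tensorization). Let $\mathcal E_1,\mathcal E_2,\mathcal E$ be trace-symmetric conditional expectations with $\mathcal E_i\mathcal E=\mathcal E$ and $\mathcal E_1\mathcal E_2\le_{cp}(1+\epsilon)\mathcal E$, where $0<\epsilon<1/4$. For faithful $\rho$, the matrix $\ln\mathcal E_1\mathcal E_2(\rho)$ lies in the range of $\mathcal E_1$, so
$$
D(\rho\|\mathcal E_1\mathcal E_2(\rho))=D(\rho\|\mathcal E_1(\rho))+D(\mathcal E_1(\rho)\|\mathcal E_1\mathcal E_2(\rho)).
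$$
Lemma 3.3, data processing, and continuity give, for all $\rho$,
$$
(1-4\epsilon)D(\rho\|\mathcal E(\rho))\le D(\rho\|\mathcal E_1(\rho))+D(\rho\|\mathcal E_2(\rho)).
$$
This is a one-sided version of the cp-order criteria in [3, 5].

**Example 4.2** (A driven, dephased qubit). Let $X,Y,Z$ be the Pauli matrices. Take $H=hX/2$ with $h>0$ and $\mathcal S=\lambda_0(\mathrm{Id}-\mathcal E_0)$, where $\mathcal E_0$ is pinching in the $Z$ basis. The algebra $\mathcal N$ consists of scalars, so Theorem 3.5 gives decay toward complete mixture.

Here $M=1/\lambda_0$, and Lemma 3.6 gives $\|\Phi^t(Z)\|_1/\|Z\|_1\ge1-h^2t/\lambda_0$. Writing $\Phi^t(Z)=yY+zZ$, the exact equations are $z'=hy$ and $y'=-hz-\lambda_0y$. At $t=s\lambda_0/h^2$, the ratio of norms tends to $e^{-s}$ as $\lambda_0\to\infty$. Taking $s$ small shows that the constant $4$ in Lemma 3.6 cannot be reduced.

## 5 Conclusions and Further Open Problems

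The comparison behind finite-time entropy decay follows from convexity and data processing, and it requires only an upper bound in cp-order. We have not optimized the coefficient $4$ in Lemma 3.3. We do not know whether a positive constant depending only on $\epsilon$ exists for every $\epsilon<1$. None exists at $\epsilon=1$, as $\Psi=\mathrm{Id}$ and the qubit pinching show.

Lemmas 3.2 and 3.3 do not use unitality, whereas Lemmas 3.1 and 3.4 do. A similarly elementary replacement for Lemma 3.4 would be a step toward a convexity proof of the non-unital contraction results in [6, 7].
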